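# Sorting with Priced Comparisons via Uncertainty-Guided Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

When comparisons have different prices, a sorting algorithm is measured against the cheapest proof of the sorted order. The best competitive ratio for arbitrary prices has been open since Charikar et al. introduced the model in 2000. To our knowledge, the general bounds were $\Omega(\log n)$ and $\tilde O(n)$. In this work, we show that the ratio is polynomial in $n$ and strictly sublinear: it is $\Omega(n^{1/13})$ and $\tilde O(n^{2/3})$. The upper bound treats the estimation of all comparisons as an objective separate from sorting. We give an uncertainty-guided exploration algorithm that orients any comparison graph with $w\le n$ errors using $\tilde O(n^2/w)$ probes, and we show that this trade-off is optimal up to logarithms. One point on it yields the sublinear ratio. Another settles the generalized sorting problem up to logarithms: $O(n\log^3 n)$ expected comparisons suffice on every graph of allowed comparisons, improving on $\tilde O(n^{3/2})$. All our algorithms run in expected polynomial time.

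## 1 Introduction

Comparisons are often unequal in cost, and some cannot be made at all. Charikar et al. [1] modeled this by giving each pair of elements a known price, and asked how well one can sort relative to the cheapest proof of the order. The case in which every price is $1$ or $\infty$ is called *generalized sorting* [2].

The difficulty is that the useful comparisons are hidden. A proof of the order consists of the $n-1$ consecutive pairs, and the algorithm does not know which pairs these are. Quicksort and mergesort do not help, since the comparisons they request may be expensive or forbidden. Existing algorithms with good ratios rely on structure in the prices.

Our approach has a parallel in work on peer influence. Faruk, Shahverdikondori, and Zheleva [3] separate two goals on the edges of a network: acting on the few best edges, and estimating all of them. They explore when an uncertainty exceeds a threshold, bound the number of such steps by counting, and otherwise call an exploitation routine. A single parameter moves their algorithm along the resulting trade-off. Sorting has the same two goals, with the consecutive pairs as the best edges. Our design resembles theirs, although none of their theorems is used.

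**Key idea and highlights.** A threshold rule selects a short list of neighborhoods that predicts where a tentative orientation is wrong. Since the list is short, a few observed mistakes are enough to learn it. This leads to the following results.

- We determine, up to logarithms, the trade-off between probes and misoriented edges on arbitrary graphs (Theorems 4.1 and 5.2).
- We give an $\tilde O(n^{2/3})$-competitive algorithm for arbitrary prices (Theorem 5.5).
- We prove that every algorithm has ratio $\Omega(n^{1/13})$, so a polylogarithmic ratio is impossible (Theorem 4.2).
- We solve generalized sorting with $O(n\log^3 n)$ expected comparisons (Theorem 5.5).

We do not determine the exact exponent for arbitrary prices.

## 2 Related Work

Polylogarithmic ratios are known for several structured families of prices [4, 5]. For arbitrary prices, finding the maximum has ratio $\Theta(n)$ [1, 4]. Goswami and Jacob [6] observed that this lower bound does not extend to sorting, and obtained ratio $\tilde O(n^{3/4})$ for prices in $\{0,1,n,\infty\}$. Jiang et al. [7] obtained $\tilde O(n^{1-1/(2W)})$ for $W$ distinct prices, which gives no polynomial saving when $W$ is unbounded. In contrast, our exponent is $2/3$ for every $W$. We know of no earlier lower bound beyond the classical $\Omega(\log n)$.

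For generalized sorting, Huang, Kannan, and Khanna [2] used $\tilde O(n^{3/2})$ comparisons. Kuszmaul and Narayanan [8] improved this to $\tilde O(\sqrt{mn})$ on graphs with $m$ edges, and gave a near-linear bound on random graphs. Lu et al. [9] showed that $O(n\log n+w)$ comparisons suffice given a predicted orientation with $w$ errors. The plan of building a prediction and then correcting it appears in [7, 8]. Our contribution is a much cheaper prediction. These are the strongest bounds known to us, and the most recent date from 2024.

Our analysis borrows three standard ideas: greedy fingerprints from the container method of Kleitman and Winston [10], generalization from short descriptions [11], and iterative reweighting [12].

## 3 Problem Description

A set $V$ of $n$ elements has an unknown order $v_1\prec\dots\prec v_n$. Each pair $e$ has a known price $c_e\in[0,\infty]$. *Probing* $e$ costs $c_e$ and reveals its orientation. We call the pairs $(v_i,v_{i+1})$ *path edges*. No path edge follows from other pairs by transitivity, so an algorithm has sorted $V$ exactly when it has probed all of them. Throughout, $n$ is sufficiently large, $\ell=\lceil\log_2 n\rceil$, and $C$ is a sufficiently large absolute constant.

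**Competitive ratio.** Let $\mathrm{OPT}$ be the total price of the path edges. A randomized algorithm is *$\alpha$-competitive* if, for every order with $\mathrm{OPT}<\infty$, it sorts $V$ at expected cost at most $\alpha\cdot\mathrm{OPT}$.

**Estimation error.** Given any graph $G$ on $V$, an estimation algorithm probes some edges of $G$ and outputs an orientation of all of them. Its *error* is the number of edges on which the output disagrees with $\prec$. Here $G$ need not contain the path edges.

**Problem 1 (Sorting with Priced Comparisons).** *Determine how the best competitive ratio grows with $n$, both for arbitrary prices and for prices in $\{1,\infty\}$.*

## 4 Estimation–Cost Trade-Off

This section gives two lower bounds. The first limits the accuracy that a given number of probes can buy. All proofs are in Appendix A.

**Theorem 4.1 (Probe–Error Trade-Off).** *Let $n$ be even and $1\le w\le n^2/60$. If an estimation algorithm on $K_{n/2,n/2}$ has expected error at most $w$ for every order, then for some order it makes at least $n^2/(120w)$ probes in expectation.*

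Thus error $n^\beta$ requires $\Omega(n^{2-\beta})$ probes, because a rarely reversed edge is expensive to find. With unequal prices, the same effect makes sorting hard.

**Theorem 4.2 (Polynomial Lower Bound).** *For every large $n$ there are finite prices, taking at most seven distinct values, for which every randomized algorithm has competitive ratio $\Omega(n^{1/13})$.*

**Proof Sketch.** Given a random order, price each pair by the probability of its less likely orientation. An algorithm must then spend a constant before it is likely to see a surprising answer. We construct a random order whose consecutive pairs have total price $O(n^{-1/13})$. ∎

## 5 Priced Sorting Framework

Our framework, PricedSort, first explores to obtain an orientation with a prescribed error. It then exploits that orientation to find the path edges.

### 5.1 Uncertainty-guided Exploration

Exploration proceeds in stages. A stage starts with a set $F$ of at most $nD$ undecided edges, where $D\ge32$ is a power of two, and gives them a tentative orientation. We write $(i,j)$ for an edge predicted to satisfy $i\prec j$, with *tail* $i$ and *head* $j$. It is *wrong* if $j\prec i$.

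The edges entering each vertex are split into *pools* of size $D$, with at most one smaller pool per vertex. There are at most $2n$ pools. A sampling test labels each pool *light* or *heavy*, according to whether few or many of its edges are wrong. For a pool $P$, let $S_P$ be the set of tails of its correct edges.

For a sequence of pools $Z=(P_1,\dots,P_f)$, define the score
$$U_Z(i)=\min\{t: i\in S_{P_t}\},\qquad \min\emptyset=\infty .$$
When the heads of $Z$ are listed in increasing order, this score acts as an upper confidence bound on the position of $i$. Let $\mathrm{Top}(Z)$ contain, from each light pool, the $D/16$ edges whose tails have the highest scores, or the whole pool if it is smaller. Ties are broken by a fixed rule. Then
$$|\mathrm{Top}(Z)|\le nD/8. \tag{1}$$

**Algorithm 1: Scan$(Q)$**, for a set $Q$ of wrong edges in light pools.

1. Probe every edge of every pool that meets $Q$.
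2. Choose a linear order $<'$ on $V$ consistent with the answers. Start with $Z$ empty and $Y=\emptyset$.
3. Process these pools in increasing $<'$-order of their heads. Whenever a pool has uncertainty $|S_P\setminus Y|>D/32$, append $P$ to $Z$ and add $S_P$ to $Y$.
4. Return $Z$.

**Lemma 5.1 (Threshold Rule).** *Scan returns at most $32n/D$ pools. If every light pool has at most $D/32$ wrong edges, then $Q\subseteq\mathrm{Top}(Z)$.*

The pools in $Z$ have been fully probed, so $\mathrm{Top}(Z)$ can be computed without further probes. We use such sets to decide which edges to reconsider in the next stage.

**Algorithm 2: Explore$(G,w)$.** Let $F$ be the edge set of $G$, and let $D$ be the least power of two with $D\ge n/2$. While $D\ge32$ and $F\ne\emptyset$, run the following stage. All draws are with replacement.

1. **Fit.** Probe $Cn\ell$ uniformly drawn edges of $F$. Orient $F$ by any linear order consistent with the answers.
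2. **Pool.** Form the pools and probe $C\ell$ uniformly drawn edges from each. Call a pool heavy if more than $1/64$ of its draws are wrong, and light otherwise.
3. **Audit.** Probe each edge of each light pool independently with probability $\rho=\min\{1,\,Cn\ell^3/(Dw)\}$. Let $A$ be the set of wrong edges found in this step, each with weight $1$.
4. **Cover.** If $A=\emptyset$, set $K=\emptyset$. Otherwise repeat the following $6\ell$ times: draw $\lceil Cn\ell/D\rceil$ edges from $A$ in proportion to their weights, run Scan on them to get $Z$, and halve the weights in $A\cap\mathrm{Top}(Z)$. Let $K$ contain the edges lying in at least half of these sets $\mathrm{Top}(Z)$.
5. **Defer.** Let $F'$ be the union of $K$ and the heavy pools. Finalize the orientation of $F\setminus F'$. If $|F'|>nD/2$, abort with an arbitrary output. Otherwise set $F\leftarrow F'$ and $D\leftarrow D/2$.

After the last stage, probe all remaining edges of $F$.

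**Theorem 5.2 (Achievability of the Trade-Off).** *For every graph $G$, every order and every $w\ge1$, Explore has expected error at most $w$, and its expected number of probes is*
$$O\!\left(n\log^3 n+\frac{n^2\log^4 n}{w}\right).$$

For $w=n^\beta$ with $0\le\beta\le1$, this matches Theorem 4.1 up to logarithms.

### 5.2 Path-guided Exploitation

We use two exploitation routines. The first is essentially due to Lu et al. [9]. We include a proof of the form we need.

**Lemma 5.3 (Unit Prices).** *Let $G$ contain all path edges. Given an orientation of $G$ with $X$ errors, one can sort with $X+O(n\log n)$ expected probes of $G$.*

The second handles arbitrary prices. A *known chain* is a set whose internal order follows from the probes made so far.

**Lemma 5.4 (Arbitrary Prices).** *Given a partition of $V$ into $k$ known chains, one can sort at expected additional cost $O(k\log^2 n)\cdot\mathrm{OPT}$, without knowing $\mathrm{OPT}$.*

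### 5.3 Illustration of the PricedSort Algorithm

For prices in $\{1,\infty\}$, PricedSort runs Explore with $w=n\ell$ on the graph of allowed pairs and applies Lemma 5.3. For arbitrary prices, it sets $k=\lceil(n\ell)^{2/3}\rceil$ and proceeds as follows.

1. **Initialization.** Probe all pairs of price zero, and stop if $V$ is sorted. Otherwise set $\tau=c_{\min}/k$, where $c_{\min}$ is the least positive price.
2. **Exploration.** Run Explore with $w=k$ on the graph of pairs with price at most $\tau$.
3. **Chain construction.** By bipartite matching, find a largest set of predicted edges with distinct tails and distinct heads. Probe them. The correct ones partition $V$ into directed paths.
4. **Exploration–exploitation decision.** If there are more than $10k$ paths, double $\tau$ and return to step 2. Otherwise finish with Lemma 5.4.

**Theorem 5.5 (Competitive Ratios).** *PricedSort sorts with probability one, in expected time polynomial in the input length.*

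*(a) For arbitrary prices, it is $O(n^{2/3}\log^{8/3}n)$-competitive.*

*(b) For prices in $\{1,\infty\}$, it makes $O(n\log^3 n)$ expected comparisons.*

**Proof Sketch.** Once $\tau\approx\mathrm{OPT}/k$, all but $k$ path edges have price at most $\tau$. An orientation with $O(k)$ errors then yields $O(k)$ chains. Exploration costs $\tilde O(n^2/k^2)\cdot\mathrm{OPT}$ and exploitation costs $\tilde O(k)\cdot\mathrm{OPT}$. Our choice of $k$ balances the two. ∎

Part (b) is within a factor $O(\log^2 n)$ of the classical lower bound for the complete graph.

## 6 Conclusion and Future Work

We showed that the competitive ratio of sorting with arbitrary prices is polynomial but sublinear, while for prices in $\{1,\infty\}$ it is polylogarithmic. Both upper bounds come from one exploration algorithm run at different accuracies. The main remaining question is the exact exponent for arbitrary prices, which lies between $1/13$ and $2/3$. We also leave open whether $O(n\log n)$ comparisons suffice for generalized sorting, and whether deterministic algorithms can match our bounds.

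## A Omitted Proofs

### A.1 Proof of Theorem 4.1

Let $A$ and $B$ be the two sides. Fix a base order with $A\prec B$, and let $N$ be the expected number of probes on it. Put $a=\lfloor\sqrt{8w}\rfloor+1$, so that $8w<a^2\le15w$ and $a\le n/2$.

Choose independent uniform $a$-subsets $A'\subseteq A$ and $B'\subseteq B$, and consider an order with
$$A\setminus A'\ \prec\ B'\ \prec\ A'\ \prec\ B\setminus B'.$$
It reverses exactly the $a^2$ edges of $A'\times B'$.

Run the algorithm on both orders with the same random bits. The runs coincide unless the base run probes $A'\times B'$, which has probability at most $4a^2N/n^2$. By Markov's inequality, with probability at least $1/2$ both outputs have error at most $4w$. In that event they differ, since $a^2>8w$. Hence $N\ge n^2/(8a^2)\ge n^2/(120w)$. ∎

### A.2 Proof of Theorem 4.2

Fix an integer $q\ge2$. We construct a random order whose elements are grouped into *lists*. Every list always appears in its own fixed internal order.

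**The lists.**

- There are $q^6$ *relays*. Each consists of dial 1, dial 2, a first body, a second body, dial 3 and dial 4, in that order. A dial has $q^7+1$ elements. A body has $J+1$ elements, where $J=q^5+q^7$. The first body of relay $r$ is $b_{r,0},\dots,b_{r,J}$.
- There are $q^7$ *helpers*, each a list of $q^6+1$ elements. They are divided into $q^3$ *teams* of size $q^4$.
- For each team $g$ and each $m\in[q^2]$ there is a *carrier* $(g,m)$. It consists of a start element followed by one element $p_{h,m}$ for each helper $h$ of team $g$, in increasing order of $h$.

**Ordering the relays.** Choose $\psi\in[q^7]$ uniformly and, independently, a uniform pair $(r^*,\bar r)$ of distinct relays. Cut each dial after its $\psi$-th element. This splits each relay into blocks $0,\dots,4$.

Arrange the blocks in five consecutive rounds. Round $t$ lists block $t$ of every relay in increasing order of the relay, except that in round 2 relay $r^*$ comes first and relay $\bar r$ comes last.

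**Inserting helpers and carriers.** Independently choose a uniform helper $h^*$ and a uniform $m^*\in[q^2]$. Let $g^*$ be the team of $h^*$.

1. At the very beginning, place the carriers of team $g^*$, each in full, in decreasing order of $m$. Call these the *opening* carriers.
2. Place one element of helper $h^*$ immediately before each block of round 0, and its last element immediately after round 0.
3. Create $J$ *jobs*: first one for each carrier, in increasing order of $m$ with fixed tie-breaking, and then one for each helper, in increasing order of $h$. Place the contents of job $j$ between $b_{r^*,j-1}$ and $b_{r^*,j}$.
   - The job of carrier $(g,m)$ is empty if $g=g^*$. Otherwise it holds only the start element if $m=m^*$, and the whole carrier if $m\ne m^*$.
   - The job of helper $h$ is empty if $h=h^*$. It holds helper $h$ alone if $h$ is another member of team $g^*$. Otherwise it holds $p_{h,m^*}$ followed by helper $h$.

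Every element is placed exactly once, and every list keeps its internal order.

**The mirror copy.** Read backwards, the arrangement of the relays has the same form after renumbering. Round $t$ becomes round $4-t$, the two bodies swap, and $\bar r$ takes the role of $r^*$. Insert a second copy of all helpers and carriers by applying rules 1–3 to this reversed arrangement, with fresh independent choices.

The two copies occupy different gaps between relay elements. The distribution is invariant under reversal, combined with this renumbering and an exchange of the copies. The number of elements is
$$q^6(6q^7+2q^5+6)+2q^7(q^6+1)+2q^5(q^4+1)\le10q^{13}.$$
Take $q=\lfloor(n/10)^{1/13}\rfloor$, and add any remaining elements at the top in a fixed order.

**The prices.** Let $\mu(u,v)=\min\{\Pr(u\prec v),\Pr(v\prec u)\}$. The price of $\{u,v\}$ is the least value in
$$\{0,\ q^{-8},\ q^{-7},\ q^{-6},\ q^{-3},\ q^{-2},\ 1\}$$
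that is at least $\mu(u,v)$.

**Every order in the support has $\mathrm{OPT}\le22/q$.** Fix such an order, and let $u$ immediately precede $v$. We bound $\mu(u,v)$ by considering an independent random order, whose parameters carry primes. Pairs within one list, and pairs involving an added top element, have price zero. Pairs from different relays are of two kinds.

*(a) Consecutive blocks within round $t\in\{1,2,3\}$.* Here $u$ is element $\psi$ of a dial $t+1$, and $v$ is element $\psi+1$ of a dial $t$. If $\psi'>\psi$, then $v$ falls in round $t-1$ and $u$ in round $t$. If $\psi'<\psi$, then $v$ falls in round $t$ and $u$ in round $t+1$. So $u\prec' v$ requires $\psi'=\psi$. There are at most $3q^6$ such pairs, each of price at most $q^{-7}$.

*(b) The passages from round 1 to round 2 and from round 2 to round 3.* Here $u$ and $v$ are elements $\psi$ and $\psi+1$ of equally numbered dials, and the relay of $v$ has the smaller index. If $\psi'\ne\psi$, they fall in the same round. Then $v\prec' u$, unless the relay of $u$ is chosen to be first in round 2 or the relay of $v$ is chosen to be last. Hence $\mu\le q^{-7}+2q^{-6}\le q^{-3}$.

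Cases (a) and (b) contribute at most $4/q$ in total. We next list the pairs that involve the first copy of the helpers and carriers.

*(c) Two opening carriers.* Here $u$ ends carrier $(g^*,m)$ and $v$ starts carrier $(g^*,m-1)$. If $g^{*\prime}\ne g^*$, the order of the carrier jobs gives $v\prec' u$. There are fewer than $q^2$ such pairs, each of price at most $q^{-3}$.

*(d) The end of carrier $(g^*,1)$ and the start of helper $h^*$.* If $g^{*\prime}=g^*$, the carrier is an opening carrier and $u\prec' v$. Otherwise the helper lies in its own job, and $u\prec' v$ unless $m^{*\prime}=1$. This single pair has price at most $q^{-2}$.

*(e) An element of helper $h^*$ and an element of a dial 1, in either order.* If $h^{*\prime}\ne h^*$, the helper lies inside round 2, after every dial 1. There are $2q^6+1\le3q^6$ such pairs, each of price at most $q^{-7}$.

*(f) A body element next to a carrier job, or next to the job of a helper in team $g^*$.* If $r^{*\prime}\ne r^*$, the entire first copy precedes the bodies of relay $r^*$. There are at most $2q^5+2q^4\le3q^5$ such pairs, each of price at most $q^{-6}$.

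*(g) The job $j$ of a helper $h$ outside team $g^*$.* In every order, $p_{h,m^*}$ precedes helper $h$, and helper $h$ precedes $b_{r^*,j}$. These two pairs therefore have price zero. The remaining pair is $u=b_{r^*,j-1}$, $v=p_{h,m^*}$. As in (f), $u\prec' v$ requires $r^{*\prime}=r^*$. It also requires $m^{*\prime}=m^*$, since otherwise $v$ lies in an opening carrier or a carrier job. These two events are independent. There are at most $q^7$ such pairs, each of price at most $q^{-8}$.

Cases (c)–(g) contribute at most $(1+1+3+3+1)/q=9/q$. By symmetry, so does the mirror copy. The total is at most $22/q$.

**Every algorithm pays at least $1/4$.** Fix the algorithm's random bits, and follow the run in which each probe receives its more likely answer. Each price is at least the probability of the other answer. So, while the total price is at most $1/2$, the random order agrees with all answers with probability at least $1/2$.

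No single order has probability more than $q^{-3}$, since the first element determines $g^*$. Hence several orders remain possible, and the algorithm cannot have finished. The run therefore contains a first probe that takes its total above $1/2$, and this probe is reached with probability at least $1/2$.

Averaging over the random bits, some order in the support has expected cost at least $1/4$. The competitive ratio is at least $q/88=\Omega(n^{1/13})$. ∎

### A.3 Proof of Lemma 5.1

Each appended pool adds more than $D/32$ vertices to $Y$, so at most $32n/D$ pools are appended.

Take $(i,j)\in Q$, lying in pool $P$, and consider $Y$ immediately after $P$ is processed. Each vertex of $Y$ was found to lie below the head $j'$ of a processed pool, and $j'\le' j$. So all of $Y$ lies below $j$ in $<'$. Since $(i,j)$ was probed and is wrong, $j<' i$. Hence $i\notin Y$.

At this moment $|S_P\setminus Y|\le D/32$, whether or not $P$ was appended. The pool also has at most $D/32$ wrong edges. Thus at most $D/16$ of its tails lie outside $Y$. Under the final sequence $Z$, every vertex outside this set $Y$ has a strictly higher score than every vertex inside it. Therefore $(i,j)\in\mathrm{Top}(Z)$. ∎

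### A.4 Proof of Theorem 5.2

There are at most $\ell$ stages, and each starts with $|F|\le nD$ and $D\le n$. Fix a stage and condition on the past.

**Fit.** A fixed linear order that misorients more than $|F|/512$ edges survives the sample with probability at most $e^{-Cn\ell/512}$. There are $n!\le e^{n\ell}$ orders. So, except with probability $n^{-5}$, at most $nD/512$ edges are wrong.

**Pool.** By Hoeffding's inequality, each pool satisfies the following except with probability $n^{-5}$. If it is light, at most $1/32$ of its edges are wrong. If it is heavy, at least $1/128$ of its edges are wrong. On these events Lemma 5.1 applies, and the heavy pools contain at most $128\cdot nD/512=nD/4$ edges.

**Cover.** Condition on the first two steps, and define
$$\mathcal C=\{\mathrm{Top}(Z): Z\text{ is a sequence of at most }32n/D\text{ pools}\}.$$
This family depends only on the true order, the pools and their labels. It is therefore fixed before the audit. Its size satisfies
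$$\ln|\mathcal C|\le(32n/D)\ln(2n+1)\le64n\ell/D .$$

Consider one repetition of step 4. A fixed member of $\mathcal C$ holding less than $9/10$ of the current weight contains all the draws with probability at most $e^{-Cn\ell/(10D)}$. By Lemma 5.1, the computed set belongs to $\mathcal C$ and contains all the draws. A union bound shows that it holds at least $9/10$ of the weight, except with probability $n^{-5}$.

Each repetition then multiplies the total weight by at most $0.55$. Since $0.55^6<2^{-5}$, the final total is less than $n^2\,2^{-5\ell}\le2^{-3\ell}$. An edge of $A\setminus K$ would have been halved fewer than $3\ell$ times, and so would weigh more than this total. Hence $A\subseteq K$.

**Audit.** The set $K$ is either empty or the majority set of $6\ell$ members of $\mathcal C$. So it belongs to a family of at most $\exp(385n\ell^2/D)$ sets, fixed before the audit.

Suppose that $\rho<1$. A fixed set that misses more than $w/(2\ell)$ wrong edges of light pools contains $A$ with probability at most
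$$\exp\!\big(-\rho w/(2\ell)\big)=\exp\!\big(-Cn\ell^2/(2D)\big).$$
Except with probability $n^{-5}$, no such member of the family contains $A$. Hence $K$ misses at most $w/(2\ell)$ wrong edges of light pools. If $\rho=1$, it misses none.

**Defer.** By (1), $|K|\le nD/4$. Together with the heavy pools, this gives $|F'|\le nD/2$. So the stage does not abort, and it finalizes at most $w/(2\ell)$ wrong edges.

**Totals.** Over all stages there are $O(n\ell)$ exceptional events, of total probability at most $n^{-3}$. The expected error is at most $w/2+n^2\cdot n^{-3}\le w$.

In each stage, steps 1 and 2 make $O(n\ell)$ probes. Step 3 makes at most $\rho nD=O(n^2\ell^3/w)$ probes in expectation. Step 4 makes at most $6\ell\lceil Cn\ell/D\rceil D=O(n\ell^2)$. After the last stage, $O(n)$ edges remain. Summing over the stages proves the theorem. ∎

### A.5 Proof of Lemma 5.3

Let $T_u$ be the set of predicted in-neighbors of $u$, and let $S_u=\{y\in T_u:y\prec u\}$. For $A\subseteq V$, write $y\le_A z$ if the correctly oriented graph $G[A]$ has a directed path from $y$ to $z$. An *$A$-chain* is a subset of $A$ that is totally ordered by $\le_A$. Define
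$$A_0=\emptyset,\qquad A_{t+1}=\{u: S_u\text{ is an }A_t\text{-chain}\}.$$
These sets increase with $t$ and do not depend on the routine's randomness. By induction $v_1,\dots,v_t\in A_t$: these vertices then form an $A_t$-chain, and this chain contains $S_{v_{t+1}}$. Thus $A_n=V$.

At the start of step $t=0,\dots,n-1$, the routine knows $A_t$, and it knows $S_u$ for each $u\in A_t$. It therefore knows $\le_{A_t}$.

Each vertex $u$ walks once through $T_u$ in a uniformly random order. In step $t$, it continues its walk for as long as the members of $S_u$ already passed form an $A_t$-chain. It passes the next vertex $y$ without a probe if $y\le_{A_t}z$ for one of those members $z$, since then $y\prec u$. Otherwise it probes $\{y,u\}$.

Now $u\in A_{t+1}$ exactly when its walk is complete and the members found form an $A_t$-chain, so the invariant is maintained. At the end all orientations are known, and we probe any unprobed path edges.

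The walks probe each wrong edge at most once. To count probes of correct edges, let $y$ be the $r$-th member of $S_u$ in the walk. Condition on the set $R$ of the first $r$ members, so that $y$ is uniform in $R$. Let $t(R)$ be the first $t$ for which $R$ is an $A_t$-chain. The vertex $y$ is handled in step $t(R\setminus\{y\})$.

- If this step is earlier than $t(R)$, then $y$ belongs to every witness that $R$ is not an $A_{t(R)-1}$-chain. One such witness is a single vertex or an incomparable pair, so at most two choices of $y$ qualify.
- Otherwise $R$ is a chain when $y$ is handled, and $y$ is probed only if it is the maximum of $R$.

So $y$ is probed with probability at most $3/r$. Summing over $r$ and $u$ gives $O(n\log n)$. ∎

### A.6 Proof of Lemma 5.4

We first construct a routine Sweep$(\tau)$. It makes $O(k\ell)$ expected probes, each of price at most $\tau$. It always probes the lowest unprobed path edge, provided that edge has price at most $\tau$.

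**Candidates.** Let $\le_P$ be the partial order implied by the probes made before the sweep. It stays fixed during the sweep. The vertices whose down-sets under $\le_P$ are chains form a rooted forest, in which the parent of a vertex is its immediate predecessor. The leaves are pairwise incomparable, so there are at most $k$ of them.

Call a vertex of the forest a *fork* if it has a sibling, regarding all roots as siblings. A forest with at most $k$ leaves has at most $2k$ forks. A *candidate* is an ordered pair $(b,a)$ of price at most $\tau$ in which $a$ is a fork and $a,b$ are incomparable under $\le_P$.

Let $(b^*,a^*)=(v_i,v_{i+1})$ be the lowest unprobed path edge. Then $v_1,\dots,v_i$ is a known chain, and $a^*,b^*$ are incomparable. Every known predecessor of $a^*$ lies in this chain, so $a^*$ belongs to the forest. Either $a^*$ is a root, with sibling $v_1$, or its parent is some $v_j$ with $j<i$, and it has sibling $v_{j+1}$. Hence $(b^*,a^*)$ is a candidate whenever its price is at most $\tau$.

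**Elimination.** While candidates remain, draw one uniformly, say $(b,a)$. Probe it and remove it. Then apply the relevant rule:

- If $b\prec a$, remove all candidates $(b',a)$ with $b\not\le_P b'$.
- If $a\prec b$, remove all candidates $(b',a')$ with $b\le_P b'$.

Neither rule removes $(b^*,a^*)$. For the first, $b\prec a^*$ implies $b\le_P b^*$. For the second, $a\prec b\le_P b^*$ would put both $a$ and $b$ in the known chain $v_1,\dots,v_i$, although they are incomparable. So if $(b^*,a^*)$ is a candidate, it is eventually drawn.

To count probes, group the remaining candidates with $b\prec a$ by the fork $a$. Group those with $a\prec b$ by the chain of the given partition that contains $b$. There are at most $3k$ groups. For any two candidates in one group, drawing at least one of them would remove the other.

If $L$ candidates remain, in groups of sizes $g_1,g_2,\dots$, the expected number removed by one draw is therefore at least
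$$\frac1L\sum_s\frac{g_s^2}{2}\ \ge\ \frac{L}{6k}.$$
After $t$ draws, a candidate remains with probability at most $n^2e^{-t/(6k)}$. The expected number of probes is $O(k\ell)$.

**Scheduling.** Given a budget $B$, put $\delta=B2^{-\ell}$ and run $3\cdot2^\ell$ ticks. For each $j=0,\dots,\ell$, call Sweep$(2^j\delta)$ at every tick divisible by $2^j$. Each value of $j$ has expected total cost $O(k\ell B)$, so the schedule costs $O(k\ell^2B)$.

Suppose that $B\ge\mathrm{OPT}$. Once a path edge of price $c$ is the lowest unprobed one, it is probed within $\max\{1,2c/\delta\}$ further ticks. Summed over the path, this is at most $n+2B/\delta\le3\cdot2^\ell$. So the schedule sorts $V$.

Finally, probe all pairs of price zero first. If $V$ is not yet sorted, then $\mathrm{OPT}\ge c_{\min}$. Run the schedule with $B=c_{\min},2c_{\min},\dots$ until the probes contain a directed Hamiltonian path. The budgets used sum to at most $4\,\mathrm{OPT}$. ∎

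### A.7 Proof of Theorem 5.5

**(a)** If step 1 does not finish, then $\mathrm{OPT}\ge c_{\min}$. Let $\tau^*$ be the first threshold in the doubling sequence with $\tau^*\ge\mathrm{OPT}/k$. Then $\tau^*\le2\,\mathrm{OPT}/k$.

Consider an attempt with $\tau\ge\tau^*$, and let $X$ be the error of Explore. At most $k$ path edges have price above $\tau$. So at least $n-1-k-X$ path edges are correctly predicted, and they have distinct tails and distinct heads. The matching in step 3 is at least this large, and at most $X$ of its edges are wrong.

The correct edges of the matching contain no directed cycle, so they partition $V$ into at most $1+k+2X$ paths. By Theorem 5.2 and Markov's inequality, $X\le4k$ with probability at least $3/4$, conditionally on earlier attempts. In that case the attempt succeeds.

An attempt at threshold $\tau$ has expected cost at most $\tau N$, where $N=O(n\ell^3+n^2\ell^4/k)$. All attempts together have expected cost at most
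$$\tau^*N\Big(2+\sum_{j\ge1}2^j4^{-j}\Big)=3\tau^*N .$$
Adding the cost in Lemma 5.4, the competitive ratio is
$$O\!\left(\frac{n\ell^3}{k}+\frac{n^2\ell^4}{k^2}+k\ell^2\right)=O\!\left(n^{2/3}\log^{8/3}n\right).$$

**(b)** With $w=n\ell$, Explore makes $O(n\ell^3)$ expected probes and has expected error at most $n\ell$. Lemma 5.3 adds $O(n\ell)$ expected probes.

Every step uses only sampling, sorting of scores, topological sorting, reachability or bipartite matching. The expected number of doublings is polynomial in the input length. This gives the claimed running time. ∎
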